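# THE ALTERNATING-DIRECTIONAL DOUBLING ALGORITHM FOR ARBITRARY ALGEBRAIC RICCATI EQUATIONS: RANDOM PARAMETERS AND ROUNDING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating-directional doubling algorithm (ADDA) of Wang, Wang, and Li (*SIAM J. Matrix Anal. Appl.*, 33 (2012), pp. 170–194) can be written down for any algebraic Riccati equation, but its convergence theory requires a spectral gap or special structure. It is shown that neither is needed if the two parameters are random complex numbers and convergence is measured by the backward error. For every equation with an $n\times m$ unknown and a coefficient matrix of norm at most $h$, solvable or not, ADDA in exact arithmetic almost surely does not break down, and the mean square backward error of its $k$th iterate is at most $4h^2\min\{m,n\}2^{-k}$. This is sharp up to a factor of 6.

Rounding errors are analyzed as well. When there is a gap, their normwise effect is at most the unit roundoff times a polynomial in the dimension, the number of steps, the conditioning, and a growth factor. The growth factor can be exponential. After a small complex Gaussian perturbation of any equation, however, growth and conditioning are both polynomial with high probability. Consequently, a randomized ADDA solves every equation to relative backward error $\delta$, with probability at least $1-p$, in $\lceil\log_2(\min\{m,n\}/(p\delta^2))\rceil+10$ steps and with $O(\log((m+n)/(p\delta)))$ bits of precision.

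**Key words.** matrix Riccati equation, doubling algorithm, backward error, growth factor, smoothed analysis, QR algorithm

**AMS subject classifications.** 15A24, 65F15, 65F45, 65G50

## 1. Introduction

An *algebraic Riccati equation* (ARE) in the unknown $X\in\mathbb C^{n\times m}$ has the form

$$XDX-AX-XB+C=0. \tag{1.1}$$

It says that the graph $\mathcal G(X)=\operatorname{ran}\binom IX$ is an invariant subspace of the coefficient matrix

$$H=\begin{pmatrix}B&-D\\ C&-A\end{pmatrix}\in\mathbb C^{N\times N},\qquad N=m+n. \tag{1.2}$$

Doubling algorithms are standard solvers for the AREs of control theory [6, 15] and for $M$-matrix AREs [10]; see the monograph [12]. Wang, Wang, and Li [23] introduced ADDA, which is built on the two-parameter transform

$$M=(H+\alpha I)^{-1}(H-\beta I). \tag{1.3}$$

They observed that its formulas make sense for any ARE as long as certain inverses exist, and that they had no convergence theory in that generality [23, section 3.1].

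Later work has left three obstacles to such a theory.

1. *The gap.* Convergence is known when the $m$th and $(m+1)$st eigenvalues of $M$ differ in modulus, and in critical cases with special Jordan structure [5, 12, 13, 16]. The resulting bounds are not uniform in $H$.
2. *Breakdown.* Without sign or definiteness conditions, the matrices to be inverted may be singular or nearly so. Mehrmann and Poloni [18], and recently Liu, Li, Xue, Li, and Lin [16], change the algorithm by adding permutations that keep the iterates small.
3. *Rounding errors.* Few complete error analyses of doubling exist [21]. That of Nguyen and Poloni [19] depends on nonnegativity.

This paper treats all three, leaving the doubling recursion as it is. Define the *backward error* of $X$ by

$$\eta(X)=\min\{\|\Delta\|_F:\ X\text{ solves the ARE with coefficient matrix }H+\Delta\}. \tag{1.4}$$

Our first result (Theorem 3.2) is that for every $H$ with $\|H\|\le h$, and for $\alpha,\beta$ drawn independently from a distribution that depends on $h$ alone, the exact iterates satisfy

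$$\mathbb E\,\eta(X_k)^2\le 4h^2\min\{m,n\}\,2^{-k}. \tag{1.5}$$

Eigenvalue gaps, eigenvector conditioning, and Jordan structure play no part. The proof depends on ADDA having two separate parameters. With one of them fixed, $\mathcal G(X_k)$ is a rational curve of subspaces in the other. Its speed is at least a multiple of $2^k\eta(X_k)$. The integral of its squared speed is $\pi$ times its degree, which is only of order $2^k$.

Our second result (Theorem 3.3) is a rounding error analysis in the style of Wilkinson's for Gaussian elimination. On a well-conditioned equation with a gap, ADDA can lose normwise accuracy only through growth of its iterates. Our third (Theorem 3.5) is that a small Gaussian perturbation of any $H$ makes both conditioning and growth polynomial with high probability, for any fixed parameters with $\alpha+\beta\ne0$. It is the counterpart for doubling of the smoothed analysis of Gaussian elimination without pivoting by Sankar, Spielman, and Teng [22]. Theorem 3.6 combines the three into a floating point guarantee for every ARE.

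The closest results outside the doubling literature concern Newton's iteration for the matrix sign function. Banks, Garza-Vargas, Kulkarni, and Srivastava [2] analyzed it in finite precision after a Gaussian perturbation. Colbrook [7] reached logarithmic precision by following each rounding error through all remaining steps at once. We use both ideas. The matrices inverted in that iteration are functions of $H$, so spectral information controls them. ADDA inverts submatrices of functions of $H$, and spectral information is then not enough (Example 5.3).

Section 2 contains preliminary facts and the integral identity behind (1.5). Section 3 gives the analysis of ADDA. Section 4 applies the identity to the QR algorithm and to pencils. Section 5 shows by examples what cannot be improved, and section 6 concludes.

**Notation.** Throughout, $m,n\ge1$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, $\rho(\cdot)$ is the spectral radius, and $d^2z$ is area measure on $\mathbb C$. Matrices of order $N$ are partitioned as in (1.2), and $I_N=(J_1,J_2)$, where $J_1$ has $m$ columns. A *Gaussian matrix* has independent entries with density $\pi^{-1}e^{-|z|^2}$. For a subspace $\mathcal U$ with orthogonal projector $\Pi$, put

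$$\operatorname{off}(T,\mathcal U)=\|(I-\Pi)T\Pi\|_F .$$

The letter $c$ denotes an absolute constant that may change from one occurrence to the next.

## 2. Preliminary results on subspaces and Gaussian matrices

The first three lemmas are elementary or known in substance. We prove them in the forms needed later. Theorem 2.4 appears to be new.

**LEMMA 2.1.** *Let $T\in\mathbb C^{N\times N}$ and let $\mathcal U$ be a subspace.*

(a) *$\operatorname{off}(T,\mathcal U)$ is the least value of $\|\Delta\|_F$ for which $(T+\Delta)\mathcal U\subseteq\mathcal U$. It does not change when a multiple of $I$ is added to $T$.*

(b) *If $T$ is nonsingular, then $\operatorname{off}(T,\mathcal U)\le\|T\|^2\operatorname{off}(T^{-1},\mathcal U)$.*

*Proof.* (a) Invariance means $(I-\Pi)\Delta\Pi=-(I-\Pi)T\Pi$, and the right-hand side is itself an admissible $\Delta$. The second claim follows from $(I-\Pi)\Pi=0$.

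(b) Let $\Pi'$ be the orthogonal projector onto $T^{-1}\mathcal U$. Then $T\Pi'=\Pi T\Pi'$, so

$$(I-\Pi)\Pi'=(I-\Pi)T^{-1}\Pi\cdot T\Pi',\qquad (I-\Pi)T\Pi=(I-\Pi)T\cdot(I-\Pi')\Pi .$$

Take norms and use $\|(I-\Pi')\Pi\|_F^2=\dim\mathcal U-\operatorname{tr}(\Pi\Pi')=\|(I-\Pi)\Pi'\|_F^2$. ∎

By part (a), the backward error (1.4) is a normalized residual:

$$\eta(X)=\operatorname{off}(H,\mathcal G(X))=\big\|(I+XX^*)^{-1/2}(XDX-AX-XB+C)(I+X^*X)^{-1/2}\big\|_F. \tag{2.1}$$

**LEMMA 2.2** (cf. [22]). *Let $G$ be an $a\times b$ Gaussian matrix with $a\ge b$, let $T$ be fixed, and let $\gamma,s>0$. Then*

$$\mathbb P(\|G\|_F>s)\le ab/s^2,\qquad \mathbb P\big(\sigma_{\min}(T+\gamma G)\le s\big)\le b\,(bs^2/\gamma^2)^{a-b+1}.$$

*Proof.* The first bound is Markov's inequality. If $\sigma_{\min}\le s$, then some column lies within $\sqrt b\,s$ of the span of the others. Condition on the others, and choose $a-b+1$ orthonormal vectors orthogonal to them. The components of the column along these vectors are independent and have densities at most $1/(\pi\gamma^2)$. Each must have modulus at most $\sqrt b\,s$. Sum over the $b$ columns. ∎

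The next lemma, and its method of proof, are due to [2, 4]. We need a version with an arbitrary failure probability.

**LEMMA 2.3.** *Let $\|H_0\|\le1$, $\gamma,p\in(0,1/2]$, and $\ell\ge N/(\gamma p)$. Let $H=H_0+\gamma G$ with $G$ Gaussian. With probability at least $1-p/4$, we have $H=V\operatorname{diag}(\lambda_i)V^{-1}$ with*

$$\|H\|,\ \|V\|,\ \|V^{-1}\|\le\ell^c,\qquad |\lambda_i-\lambda_j|\ge\ell^{-c}\quad(i\ne j).$$

*Proof.* By Lemma 2.2, the event $\mathcal E=\{\|H\|\le\ell^2\}$ fails with probability at most $N^2/\ell^4\le p/100$. The eigenvalues are almost surely distinct. Let $\kappa_i$ be the norm of the $i$th spectral projector.

Near $\lambda_i$ we have $\|(H-zI)^{-1}\|=\kappa_i/|z-\lambda_i|+O(1)$. Hence the area of $\{z:\sigma_{\min}(H-zI)\le s\}$, divided by $\pi s^2$, tends to $\sum\kappa_i^2$ as $s\to0$. On $\mathcal E$, and for $s\le 1$, this set lies in the disk $|z|\le2\ell^2$. Fubini's theorem, Lemma 2.2, and Fatou's lemma give

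$$\mathbb E\Big[1_{\mathcal E}\sum\kappa_i^2\Big]\le4\ell^4N^2/\gamma^2 .$$

If $V$ has unit columns, then $\|V\|\le\sqrt N$ and $\|V^{-1}\|_F^2=\sum\kappa_i^2$. So $\|V\|\|V^{-1}\|\le\kappa:=\ell^c$ outside a further event of probability $p/10$.

Suppose that these bounds hold and that two eigenvalues are within $d\le1$ of each other. Fix a $d$-net of the disk $|z|\le\ell^2$ with at most $9\ell^4/d^2$ points. Both eigenvalues are within $2d$ of some net point $z$. Thus $\|(H-zI)x\|\le2\kappa d\|x\|$ on a two-dimensional space, and that space contains a unit vector with last entry zero. Apply Lemma 2.2 to the first $N-1$ columns of $H-zI$. The probability of this situation is at most

$$9\ell^4d^{-2}\cdot N(4N\kappa^2d^2/\gamma^2)^2,$$

which is less than $p/10$ for $d=\ell^{-c}$. ∎

We now come to the identity on which the convergence theory rests. Its proof is the classical computation that the area of a rational curve is $\pi$ times its degree [9]. Rational matrices were viewed as curves in a Grassmannian by Martin and Hermann [17], and the Grassmannian description of Riccati and QR iterations can be found in [1]. The new point is that, when the curve is parametrized by a shift, its area element is a squared residual.

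**THEOREM 2.4.** *Let $H\in\mathbb C^{N\times N}$, let $\mathcal U$ be a subspace of dimension $m$, and let $t\ne0$ be an integer. For $z$ outside the spectrum of $H$, put $\mathcal U(z)=(H-zI)^t\mathcal U$. Then*

$$\frac1\pi\int_{\mathbb C}\operatorname{off}\big((H-zI)^{-1},\mathcal U(z)\big)^2\,d^2z=\frac d{t^2}, \tag{2.2}$$

*where $d$ is a nonnegative integer with*

$$d\le mt\quad\text{if }t>0,\qquad d\le n|t|\quad\text{if }t<0. \tag{2.3}$$

*Equality holds in (2.3) if $H$ has distinct eigenvalues and a basis matrix of $\mathcal U$, written in eigenvector coordinates, has no vanishing minor of order $m$.*

*Proof.* Let $U_0$ be a basis matrix of $\mathcal U$, let $U=U(z)=(H-zI)^tU_0$, and let $\Pi=U(U^*U)^{-1}U^*$. Off the spectrum, $U$ is holomorphic and has full rank, and

$$U'=-t(H-zI)^{-1}U.$$

For $\varphi=\log\det(U^*U)$ we have $\partial_z\varphi=\operatorname{tr}[(U^*U)^{-1}U^*U']$. Differentiating again gives

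$$\partial_{\bar z}\partial_z\varphi=\operatorname{tr}\big[(U^*U)^{-1}U'^*(I-\Pi)U'\big]=t^2\operatorname{off}\big((H-zI)^{-1},\mathcal U(z)\big)^2. \tag{2.4}$$

By the Cauchy–Binet formula, $\det(U^*U)=\|v(z)\|^2$, where $v$ is the vector of minors of order $m$ of $U$. Write $v=fq$, where $f$ is a scalar rational function and $q$ is a polynomial vector whose entries have no common zero. Let $d$ be the degree of $q$.

The zeros and poles of $f$ are eigenvalues of $H$, so $\log|f|^2$ is harmonic off the spectrum. We may therefore replace $\varphi$ in (2.4) by $\log\|q\|^2$, which is smooth on all of $\mathbb C$. Its radial derivative on $|z|=r$ is $2d/r+O(r^{-2})$. Since $\partial_{\bar z}\partial_z$ is one quarter of the Laplacian, Green's formula gives

$$\int_{\mathbb C}\partial_{\bar z}\partial_z\log\|q\|^2\,d^2z=\frac14\lim_{r\to\infty}2\pi r\cdot\frac{2d}r=\pi d .$$

This proves (2.2).

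If $t>0$, then $v$ is itself a polynomial vector of degree at most $mt$. Now let $t<0$. By Jacobi's identity, the $m$th compound of $(H-zI)^{-1}$ is $1/\det(H-zI)$ times a matrix of signed minors of order $n$ of $H-zI$. Compounds are multiplicative, so $v$ is a scalar rational function times a polynomial vector of degree at most $n|t|$. This proves (2.3).

A change of coordinates in $\mathbb C^N$ multiplies $v$ by a constant nonsingular matrix, and so leaves $d$ unchanged. In eigenvector coordinates, the entry of $v$ with row set $\mathcal I$ is a constant times $\prod_{i\in\mathcal I}(\lambda_i-z)^t$. For $t<0$, removing a common factor turns these products into $\prod_{i\notin\mathcal I}(\lambda_i-z)^{|t|}$. Under the last hypothesis all the constants are nonzero, and in either case the polynomials have no common zero. Equality follows. ∎

For $h>0$, define the probability density

$$\omega_h(z)=\frac{h^2}{\pi(h^2+|z|^2)^2}. \tag{2.5}$$

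It is the density of $h$ times the quotient of two independent complex Gaussians.

**COROLLARY 2.5.** *In Theorem 2.4, let $\|H\|\le h$ and let $z$ have density $\omega_h$. Then $\mathbb E\operatorname{off}(H,\mathcal U(z))^2$ is at most $4h^2m/t$ if $t>0$, and at most $4h^2n/|t|$ if $t<0$.*

*Proof.* Lemma 2.1 gives

$$\operatorname{off}(H,\mathcal U(z))\le\|H-zI\|^2\operatorname{off}\big((H-zI)^{-1},\mathcal U(z)\big). \tag{2.6}$$

Also $\|H-zI\|^2\le2(h^2+|z|^2)$, so $\|H-zI\|^4\omega_h(z)\le4h^2/\pi$. Now use (2.2) and (2.3). ∎

## 3. ADDA for an arbitrary equation

### 3.1. Framework

Collect the four iterates of ADDA in $P_k=\begin{pmatrix}E_k&Y_k\\X_k&F_k\end{pmatrix}$. The initial setup of [23] can be written with a single inverse (cf. [16, 19]):

$$P_0=I-(\alpha+\beta)W_{\alpha\beta}^{-1},\qquad W_{\alpha\beta}=\begin{pmatrix}B+\alpha I&D\\C&A+\beta I\end{pmatrix}. \tag{3.1}$$

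The iteration is $P_{k+1}=\mathscr D(P_k)$, where

$$\mathscr D\begin{pmatrix}E&Y\\X&F\end{pmatrix}=\begin{pmatrix}E(I-YX)^{-1}E&Y+E(I-YX)^{-1}YF\\X+F(I-XY)^{-1}XE&F(I-XY)^{-1}F\end{pmatrix}. \tag{3.2}$$

ADDA *breaks down* if one of these inverses does not exist.

For a matrix $T$ with nonsingular $T_{22}$, define the principal pivot transform

$$\mathscr P(T)=\begin{pmatrix}E&Y\\X&F\end{pmatrix}=\begin{pmatrix}T_{11}-T_{12}T_{22}^{-1}T_{21}&T_{12}T_{22}^{-1}\\-T_{22}^{-1}T_{21}&T_{22}^{-1}\end{pmatrix}.$$

It is characterized by

$$w=Tv\iff\binom{w_1}{v_2}=\mathscr P(T)\binom{v_1}{w_2}, \tag{3.3}$$

and so $\mathscr P$ is its own inverse. The following lemma restates the usual description of doubling [12, 23].

**LEMMA 3.1.** (a) *If $T_{22}$ is nonsingular, then $\mathscr D(\mathscr P(T))$ exists exactly when $(T^2)_{22}$ is nonsingular, and it then equals $\mathscr P(T^2)$.*

(b) *Let $H+\alpha I$ and $H-\beta I$ be nonsingular. Then $P_0,\dots,P_k$ exist exactly when $(M^{2^j})_{22}$ is nonsingular for $0\le j\le k$. In that case, with $t=2^k$,*

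$$P_k=\mathscr P(M^t),\qquad \mathcal G(X_k)=M^{-t}\operatorname{ran}J_1,\qquad \operatorname{ran}\binom{Y_k}I=M^t\operatorname{ran}J_2. \tag{3.4}$$

*Moreover, $(M^t)_{22}$ is nonsingular exactly when $M^{-t}\operatorname{ran}J_1$ is a graph $\mathcal G(X)$.*

*Proof.* (a) We have $(T^2)_{22}=T_{22}(I-XY)T_{22}$. Write (3.3) for $w=Tv$ and for $y=Tw$, and eliminate $w$. The result is (3.2).

(b) The relation $w=Mv$ can be rearranged as

$$W_{\alpha\beta}\binom{w_1}{v_2}=\big(W_{\alpha\beta}-(\alpha+\beta)I\big)\binom{v_1}{w_2}.$$

Taking $v_1=0$ and $w_2=0$ shows that $W_{\alpha\beta}$ and $M_{22}$ are singular together. If they are nonsingular, then $P_0=\mathscr P(M)$. Now apply (a) repeatedly. The two range formulas follow from $T\binom IX=J_1E$ and $TJ_2F=\binom YI$. Finally, $M^{-t}\operatorname{ran}J_1=\{v:(M^tv)_2=0\}$ meets $\operatorname{ran}J_2$ trivially exactly when $(M^t)_{22}$ is nonsingular. ∎

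### 3.2. Convergence analysis

**THEOREM 3.2.** *Let (1.1) be any ARE, and let ADDA be run in exact arithmetic.*

(a) *Fix $\alpha$ with $H+\alpha I$ nonsingular. For all but countably many $\beta$, ADDA never breaks down. For every $k\ge0$,*

$$\int_{\mathbb C}\frac{\eta(X_k)^2}{\|H-\beta I\|^4}\,d^2\beta\le\frac{\pi n}{2^k}. \tag{3.5}$$

(b) *Let $\|H\|\le h$, and let $\alpha$ and $\beta$ be independent with density $\omega_h$. Then ADDA almost surely never breaks down, and for every $k\ge0$,*

$$\mathbb E\,\eta(X_k)^2\le\frac{4h^2\min\{m,n\}}{2^k}. \tag{3.6}$$

*In particular, $\eta(X_k)\to0$ almost surely.*

*Proof.* (a) Let $t=2^k$. The determinant of $(M^t)_{22}$ is a polynomial in $\beta$. It equals 1 at $\beta=-\alpha$, where $M=I$, and so it has finitely many zeros. By Lemma 3.1, only countably many $\beta$ need be excluded. For the others,

$$\mathcal G(X_k)=(H-\beta I)^{-t}(H+\alpha I)^t\operatorname{ran}J_1. \tag{3.7}$$

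Apply Theorem 2.4 with exponent $-t$ and $\mathcal U=(H+\alpha I)^t\operatorname{ran}J_1$. Together with (2.1) and (2.6), this gives (3.5).

(b) The claim about breakdown follows from (a). Conditionally on $\alpha$, Corollary 2.5 bounds the expectation by $4h^2n/t$. The two factors in (3.7) commute, so we may instead condition on $\beta$ and apply Corollary 2.5 with $z=-\alpha$ and exponent $t$. This gives $4h^2m/t$. Finally, $\sum_k\eta(X_k)^2$ has finite expectation and is therefore almost surely finite. ∎

*Remark* 3.1. The theorem does not say that $X_k$ converges, which is impossible when (1.1) has no solution. When there are many solutions, the parameters determine which one is approached. If $(\alpha,\beta_0)$ is known to select a desired solution with a gap, one can keep $\alpha$ and draw $\beta$ uniformly from a disk about $\beta_0$ whose radius $\varepsilon$ is small enough to preserve that selection. Then (3.5) gives

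$$\mathbb E\,\eta(X_k)^2\le(\|H\|+|\beta_0|+\varepsilon)^4\,\varepsilon^{-2}\,n\,2^{-k}.$$

### 3.3. Rounding error analysis

Assume that $H+\alpha I$ and $H-\beta I$ are nonsingular. Let $\Phi$ solve (1.1), and let $\Psi$ solve the complementary equation $YCY-YA-BY+D=0$. Then

$$MZ=Z\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\qquad Z=\begin{pmatrix}I&\Psi\\\Phi&I\end{pmatrix},$$

where $M_1$ and $M_2^{-1}$ are the generalized Cayley transforms of $B-D\Phi$ and $A-C\Psi$ used in [23]. The convergence condition there is $\rho(M_1)\rho(M_2^{-1})<1$. We need a quantitative form of it.

For $K\ge2$, call $(H,\alpha,\beta)$ *$K$-regular* if the assumptions above hold and there is a $\tau>0$ such that

$$\|H\|,\ |\alpha|,\ |\beta|,\ |\alpha+\beta|^{-1},\ \tau,\ \tau^{-1},\ \|Z\|,\ \|Z^{-1}\|\le K, \tag{3.8a}$$

$$\|(M_1/\tau)^s\|,\ \|(M_2/\tau)^{-s}\|\le Ke^{-s/K}\qquad(s=0,1,2,\dots). \tag{3.8b}$$

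Such a $K$ exists whenever $\rho(M_1)\rho(M_2^{-1})<1$. The eigenvalues of $B-D\Phi$ are then the $m$ eigenvalues $\lambda$ of $H$ for which $|\lambda-\beta|/|\lambda+\alpha|$ is smallest. Define the *growth factor* from the exact iterates by

$$g=\sup_{k\ge0}\max\{1,\|X_k\|,\|Y_k\|\},$$

with $g=\infty$ in case of breakdown.

For a $K$-regular triple, only the early steps can produce large growth. Indeed, $\operatorname{ran}J_1=Z\operatorname{ran}\binom I{-\Phi}$, and hence

$$M^{-t}\operatorname{ran}J_1=\operatorname{ran}\binom{I-\Psi\Theta_t}{\Phi-\Theta_t},\qquad\Theta_t=M_2^{-t}\Phi M_1^t,\qquad\|\Theta_t\|\le K^3e^{-2t/K}. \tag{3.9}$$

If $t\ge K^2$, then $K^4e^{-2t/K}\le1/2$, so this subspace is the graph of a matrix of norm at most $3K$. That matrix tends to $\Phi$ as $t\to\infty$. The same argument applies to $M^t\operatorname{ran}J_2$ and $\Psi$.

We use the standard model of floating point arithmetic with unit roundoff $\boldsymbol u$, disregarding overflow and underflow. The rescaling of $E_k$ and $F_k$ in [23, Remark 3.1], done with powers of two, does not affect the analysis. The inputs may be rounded. Products are formed in the usual way. Inverses are computed by a backward stable method, such as Householder QR. The computed inverse of $T$ then has relative error at most $N^c\|T\|\|T^{-1}\|\boldsymbol u$, provided this quantity is at most $1/2$ [11]. Computed quantities carry hats.

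**THEOREM 3.3.** *There is an absolute constant $c$ with the following property. Let $(H,\alpha,\beta)$ be $K$-regular with growth factor $g<\infty$. If $(k+1)^2\boldsymbol u\le(NKg)^{-c}$, then ADDA completes $k$ steps in floating point arithmetic, and*

$$\|\widehat X_k-X_k\|\le(NKg)^c(k+1)\boldsymbol u,\qquad\|X_k-\Phi\|\le(NKg)^ce^{-2^{k+1}/K}. \tag{3.10}$$

*Proof.* Write $a\lesssim b$ for $a\le(NKg)^cb$.

*Step 1: scaling and size of the iterates.* Replacing $M$ by $M/\tau$ replaces $(E_k,F_k)$ by $(\tau^{-2^k}E_k,\tau^{2^k}F_k)$ and leaves $X_k$ and $Y_k$ unchanged. The scaled iterates still satisfy (3.2). We scale the computed iterates in the same way for the purpose of the analysis, and from now on all symbols refer to the scaled quantities.

Let $S_i=ZJ_iJ_i^*Z^{-1}$ for $i=1,2$. These projectors commute with $M$ and add up to $I$. By (3.8),

$$\|M^sS_1\|,\ \|M^{-s}S_2\|\le K^3e^{-s/K}\qquad(s\ge0). \tag{3.11}$$

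Let $t=2^k$. Inserting the two block columns of $Z$ into (3.3) gives the identities [23, (3.15)]

$$E_k=(I-Y_k\Phi)M_1^t,\qquad F_k=(I-X_k\Psi)M_2^{-t},\qquad\Phi-X_k=F_k\Phi M_1^t .$$

Hence $\|P_k\|\lesssim1$ for all $k$, and the second bound in (3.10) holds.

*Step 2: the inverses in (3.2) are bounded.* Put $T=M^{2t}$ and $\Gamma=J_2F_{k+1}J_2^*$. Since $(M^t)_{22}=F_k^{-1}$,

$$(I-X_kY_k)^{-1}=F_k^{-1}F_{k+1}F_k^{-1}=J_2^*M^t\Gamma M^tJ_2 .$$

From $P_{k+1}=\mathscr P(T)$ we read off

$$\Gamma T=J_2(-X_{k+1},\,I),\qquad T\Gamma=\binom{Y_{k+1}}IJ_2^*,\qquad T\Gamma T=T-J_1E_{k+1}J_1^* .$$

Let $U_1=M^tS_1$ and $U_2=M^{-t}S_2$. Then $M^t=U_1+U_2T=U_1+TU_2$ and $U_2TU_2=S_2$. Therefore

$$M^t\Gamma M^t=U_1\Gamma U_1+U_1(\Gamma T)U_2+U_2(T\Gamma)U_1+S_2-U_2J_1E_{k+1}J_1^*U_2 .$$

Every term is $\lesssim1$ by Step 1 and (3.11). So $\|(I-X_kY_k)^{-1}\|\lesssim1$. The same bound holds for $(I-Y_kX_k)^{-1}=I+Y_k(I-X_kY_k)^{-1}X_k$.

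*Step 3: propagation over any number of steps.* For $j\le k$, let $\mathscr J_{jk}$ be the derivative at $P_j$ of the $(k-j)$-fold iterate of $\mathscr D$. We claim that

$$\|\mathscr J_{jk}\|\lesssim1\quad\text{uniformly in }j\text{ and }k. \tag{3.12}$$

The argument is a discrete form of the link between dichotomy and conditioning for boundary value problems [8]. Set

$$L_k=\begin{pmatrix}I&-Y_k\\0&F_k\end{pmatrix},\qquad R_k=\begin{pmatrix}I&0\\X_k&F_k\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Differentiating the four blocks of $\mathscr P$ shows that its derivative at $M^t$ is $\Delta\mapsto\Sigma L_k\Delta R_k$. Direct multiplication gives

$$L_kM^t=\begin{pmatrix}E_k&0\\-X_k&I\end{pmatrix},\qquad M^tR_k=\begin{pmatrix}E_k&Y_k\\0&I\end{pmatrix}, \tag{3.13}$$

$$L_k^{-1}=(J_1,\ M^tJ_2),\qquad R_k^{-1}=\binom{J_1^*}{J_2^*M^t}. \tag{3.14}$$

For $0\le s\le t$, write

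$$M^sR_k=(M^sS_1)R_k+(M^{s-t}S_2)(M^tR_k),$$

and decompose $L_kM^s$ in the same way. By (3.11), (3.13), and Step 1,

$$\|M^sR_k\|,\ \|L_kM^s\|\lesssim e^{-s/K}+e^{-(t-s)/K}\qquad(0\le s\le t). \tag{3.15}$$

Let $a=2^j$ and $q=t/a$. By Lemma 3.1(a), the $(k-j)$-fold iterate of $\mathscr D$ agrees near $P_j$ with $P\mapsto\mathscr P(\mathscr P(P)^q)$. The chain rule yields

$$\mathscr J_{jk}(\Delta)=\sum_{i=0}^{q-1}\Sigma\big[L_kM^{t-(i+1)a}L_j^{-1}\big]\,\Sigma\Delta\,\big[R_j^{-1}M^{ia}R_k\big].$$

By (3.14) with $j$ in place of $k$, the two bracketed factors are

$$\big(L_kM^{t-(i+1)a}J_1,\ L_kM^{t-ia}J_2\big)\qquad\text{and}\qquad\binom{J_1^*M^{ia}R_k}{J_2^*M^{(i+1)a}R_k}.$$

All the exponents lie in $[0,t]$. By (3.15), the first factor is $\lesssim1$. The norms of the second factor have sum $\lesssim\sum_{s\ge0}e^{-s/K}\le K+1$. This proves (3.12).

*Step 4: accumulation.* Let $\Delta_j=\widehat P_j-P_j$. Because $\tau^{\pm1}\le K$, the unscaled $P_0$ also has norm $\lesssim1$. Then (3.1) and (3.8a) give $\|W_{\alpha\beta}^{\pm1}\|\lesssim1$, and so $\|\Delta_0\|\lesssim\boldsymbol u$.

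By Steps 1 and 2, there is a $\Lambda=(NKg)^c$ such that, within distance $1/\Lambda$ of any $P_j$, the inverses in (3.2) exist and are $\lesssim1$. The second derivative of $\mathscr D$ is then $\lesssim1$ there as well.

In this neighborhood, the rounding errors of one step are $\lesssim\boldsymbol u\|\widehat E_j\|^2$ and $\lesssim\boldsymbol u\|\widehat F_j\|^2$ in the diagonal blocks. They are $\lesssim\boldsymbol u(1+\|\widehat E_j\|\|\widehat F_j\|)$ in the other two blocks. These bounds keep their form under the scaling of Step 1, so the scaled errors are $\lesssim\boldsymbol u$.

After enlarging $\Lambda$, we thus have $\|\mathscr J_{jk}\|\le\Lambda$ and $\|\Delta_0\|\le\Lambda\boldsymbol u$. Moreover, whenever $\|\Delta_{j-1}\|\le1/\Lambda$,

$$\Delta_j=\mathscr J_{j-1,j}(\Delta_{j-1})+\Xi_j,\qquad\|\Xi_j\|\le\Lambda(\boldsymbol u+\|\Delta_{j-1}\|^2).$$

Assume that $4\Lambda^4(k+1)^2\boldsymbol u\le1$, so that $\sqrt{\boldsymbol u}\le1/\Lambda$. Let $i\le k$, and suppose that $\|\Delta_j\|\le\sqrt{\boldsymbol u}$ for all $j<i$. Then

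$$\|\Delta_i\|=\Big\|\mathscr J_{0i}(\Delta_0)+\sum_{j=1}^i\mathscr J_{ji}(\Xi_j)\Big\|\le2\Lambda^2(i+1)\boldsymbol u\le\sqrt{\boldsymbol u}.$$

Induction on $i$ completes the proof. ∎

For the two classical families of equations, the growth factor drops out.

**COROLLARY 3.4.** *Let $(H,\alpha,\beta)$ be $K$-regular, and assume one of the following.*

(a) *$\begin{pmatrix}B&-D\\-C&A\end{pmatrix}$ is a nonsingular or an irreducible singular $M$-matrix, $\alpha\ge\max_iA_{ii}$, and $\beta\ge\max_jB_{jj}$.*

(b) *$A=B^*$, the matrices $C$ and $-D$ are positive semidefinite, $\alpha=\beta>0$, and $B+\alpha I$ is nonsingular.*

*Then $g\le K$, so Theorem 3.3 holds with $NK$ in place of $NKg$.*

*Proof.* In case (a), the iterates exist, and $X_k$ and $Y_k$ are entrywise nonnegative and nondecreasing [23, Theorem 3.3]. In case (b), they exist, and $X_k$ and $-Y_k$ are positive semidefinite and nondecreasing in the semidefinite order [6, 15]. In both cases their norms are nondecreasing. By (3.9), the limits are $\|\Phi\|$ and $\|\Psi\|$, which are at most $\|Z\|\le K$. ∎

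### 3.4. Growth and conditioning after a small perturbation

We now show that the hypotheses of Theorem 3.3 hold for most equations near any given one. The parameters in this subsection are fixed, not random.

**THEOREM 3.5.** *Let $\|H_0\|\le1$, $\alpha+\beta\ne0$, and $\gamma,p\in(0,1/2]$. Put*

$$\ell=\frac N{\gamma p}\max\{1,|\alpha|,|\beta|,|\alpha+\beta|^{-1}\},$$

*and let $H=H_0+\gamma G$ with $G$ Gaussian. There is an absolute constant $c$ such that, with probability at least $1-p$, the triple $(H,\alpha,\beta)$ is $\ell^c$-regular and has growth factor at most $\ell^c$.*

*Proof.* The distribution of $H$ hardly changes under a tiny similarity or dilation. We use this to introduce randomness that the algorithm itself never uses.

*Step 1: a hidden similarity and a hidden parameter.* Let $\varepsilon=\ell^{-c_1}$, where $c_1$ is a large absolute constant. Let $\Omega=I+\varepsilon G'$ with $G'$ Gaussian, and let $\zeta$ be uniform on $|\zeta|\le\varepsilon$. Take $G$, $G'$, and $\zeta$ independent, and define $H'$ by

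$$H'+\alpha I=(1+\zeta)^{-1}\Omega^{-1}(H+\alpha I)\Omega .$$

The event $\|G'\|_F\le\ell^2$ fails with probability at most $p/100$. On it, $\|\Omega^{\pm1}\|\le2$.

Fix such a $G'$ and any $\zeta$. The linear map $\mathscr L:T\mapsto(1+\zeta)^{-1}\Omega^{-1}T\Omega$ differs from the identity by $O(\varepsilon\ell^2)$ in the operator norm induced by $\|\cdot\|_F$. We have

$$H'=H_0+\gamma(\mathscr LG+b),\qquad b=\gamma^{-1}(\mathscr L-\mathrm{id})(H_0+\alpha I),\qquad\|b\|_F=O(\varepsilon\ell^3).$$

Let $\sigma_1,\dots,\sigma_{N^2}$ be the singular values of $\mathscr L$. The relative entropy of the law of $\mathscr LG+b$ with respect to that of $G$ is

$$\|b\|_F^2+\sum_i(\sigma_i^2-1-\log\sigma_i^2)=O(\varepsilon^2\ell^6).$$

Apply Pinsker's inequality and average over $G'$ and $\zeta$. For large $c_1$, the laws of $H$ and $H'$ are within $p/4$ in total variation. It is therefore enough to prove the conclusion for $H'$, with failure probability $3p/4$.

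The transform (1.3) of $H'$ is

$$M'=\Omega^{-1}\widetilde M\Omega,\qquad\widetilde M=(H+\alpha I)^{-1}(H-\widetilde\beta I),\qquad\widetilde\beta=\beta+\zeta(\alpha+\beta).$$

Here $\widetilde\beta$ is uniform on a disk of radius $r=\varepsilon|\alpha+\beta|\ge\ell^{-c}$, and $\widetilde M$ is independent of $\Omega$.

*Step 2: a gap in modulus.* At the cost of probability $p/4$, assume the conclusion of Lemma 2.3. The eigenvalues of $\widetilde M$ are $\mu_i=(\lambda_i-\widetilde\beta)/(\lambda_i+\alpha)$. Apply Lemma 2.2 to $H+\alpha I$, and note that $\mathbb P(|\lambda_i-\widetilde\beta|\le s)\le s^2/r^2$. Outside a further event of probability $p/8$, we obtain

$$\ell^{-c}\le|\mu_i|\le\ell^c\qquad\text{for all }i .$$

Condition on $H$, and regard $\psi=\log|\mu_i/\mu_j|$, for $i\ne j$, as a function of $\widetilde\beta$. On the disk,

$$|\nabla\psi|=\frac{|\lambda_i-\lambda_j|}{|\lambda_i-\widetilde\beta|\,|\lambda_j-\widetilde\beta|}\ge\ell^{-c}.$$

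Each level set of $\psi$ is a circle or a line, so its intersection with the disk has length at most $2\pi r$. By the coarea formula,

$$\mathbb P(|\psi|\le s)\le\frac{2s\cdot2\pi r\cdot\ell^c}{\pi r^2}.$$

Sum over the pairs $i,j$ and take $s$ to be a sufficiently large negative power of $\ell$. Outside another event of probability $p/8$, the numbers $\log|\mu_i|$ differ pairwise by at least $\ell^{-c}$. Order them increasingly, and put $\tau=|\mu_m\mu_{m+1}|^{1/2}$.

*Step 3: graphs of moderate norm.* Condition on $H$ and $\widetilde\beta$, and write $\Omega=(\Omega_1,\Omega_2)$. Let $\mathcal U$ be an $m$-dimensional subspace that may depend on $\Omega_1$ but not on $\Omega_2$. Let $Q$ be an orthonormal basis matrix of $\mathcal U^\perp$. Then $\Omega^{-1}\mathcal U=\mathcal G(X)$ exactly when

$$(Q^*\Omega_2)X=-Q^*\Omega_1 .$$

Given $\Omega_1$, the matrix $Q^*\Omega_2$ is a fixed matrix plus $\varepsilon$ times an $n\times n$ Gaussian matrix. So $X$ exists almost surely, and Lemma 2.2 gives

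$$\mathbb P\big(\|\Omega\|\le2\text{ and }\|X\|>x\big)\le\frac{4N^2}{\varepsilon^2x^2}. \tag{3.16}$$

The same bound holds for the representation $\Omega^{-1}\mathcal U=\operatorname{ran}\binom YI$ when $\mathcal U$ is $n$-dimensional and does not depend on $\Omega_1$.

Apply these bounds first to the invariant subspaces of $H$ belonging to $\mu_1,\dots,\mu_m$ and to $\mu_{m+1},\dots,\mu_N$. Outside an event of probability $p/8$, which includes the event $\|G'\|_F>\ell^2$, we obtain solutions $\Phi$ and $\Psi$ for $H'$ with $\|Z\|\le\ell^c$.

The eigenvector matrix $\Omega^{-1}V$ of $M'$ has condition number at most $\ell^c$. Hence the two corresponding spectral projectors of $M'$ satisfy

$$\|M'^{\,s}S_1\|\le\ell^c|\mu_m|^s,\qquad\|M'^{\,-s}S_2\|\le\ell^c|\mu_{m+1}|^{-s}\qquad(s\ge0).$$

Furthermore,

$$Z^{-1}=\binom{J_1^*S_1}{J_2^*S_2},\qquad M_1^s=J_1^*M'^{\,s}S_1ZJ_1,\qquad M_2^{-s}=J_2^*M'^{\,-s}S_2ZJ_2 .$$

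Together with Step 2, these relations prove (3.8) for $H'$, with a nonrandom $K=\ell^c$.

It remains to bound the growth. By (3.9) and Lemma 3.1, steps with $t=2^k\ge K^2$ cause no breakdown and have $\|X_k\|,\|Y_k\|\le3K$. There are $O(\log\ell)$ other steps. For them, the subspaces in (3.4) are

$$\Omega^{-1}\big(\widetilde M^{-t}\operatorname{ran}\Omega_1\big)\qquad\text{and}\qquad\Omega^{-1}\big(\widetilde M^{\,t}\operatorname{ran}\Omega_2\big).$$

Both have the form covered by (3.16). A union bound with $x=\ell^c$ shows that, outside a last event of probability $p/8$, there is no breakdown and $g\le\ell^c$. The failure probabilities in Steps 2 and 3 add up to $3p/4$. ∎

*Remark* 3.2. On the event in Theorem 3.5, Theorem 3.3 gives forward accuracy. For $\delta\in(0,1/4]$, ADDA computes the solution $\Phi$ of the perturbed equation to within $\delta$ in $O(\log\ell+\log\log(1/\delta))$ steps, with $O(\log(\ell/\delta))$ bits. If $\alpha=\beta>0$ and exactly $m$ eigenvalues of $H$ lie in the open right half-plane, then $\Phi$ is the solution associated with those eigenvalues.

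### 3.5. Randomized ADDA

Multiplying (1.1) by a scalar does not change its solutions, so we normalize the given coefficient matrix $H_0$ to have norm at most 1. Random numbers are taken to be exact samples rounded to working precision.

**ALGORITHM 3.1.** Randomized ADDA for $\|H_0\|\le1$ and $\delta,p\in(0,1/2]$.

1. Set $H=H_0+\gamma G$, where $G$ is Gaussian and $\gamma=\delta\sqrt p/(6N)$.
2. Draw $\alpha$ and $\beta$ independently with density $\omega_2$.
3. Form $P_0$ by (3.1).
4. Apply (3.2) $k$ times, where $k=\lceil\log_2(\min\{m,n\}/(p\delta^2))\rceil+10$.
5. Return $\widehat X_k$.

**THEOREM 3.6.** *There is an absolute constant $c$ such that the following holds for every $H_0$ with $\|H_0\|\le1$. If $\boldsymbol u\le(p\delta/N)^c$, then with probability at least $1-p$, Algorithm 3.1 runs to completion and returns an exact solution of an ARE whose coefficient matrix is within $\delta$ of $H_0$ in the Frobenius norm.*

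*Proof.* We exclude four events, each of probability at most $p/4$.

1. By Lemma 2.2, we may assume $\|H-H_0\|_F\le\delta/3$. Then $\|H\|\le2$.
2. Given such an $H$, Theorem 3.2(b) and Markov's inequality show that $\operatorname{off}(H,\mathcal G(X_k))>\delta/3$ has probability at most $144\min\{m,n\}/(2^k\delta^2)<p/4$.
3. We have $\mathbb P(|\alpha|>x)=\mathbb P(|\beta|>x)\le4/x^2$ and $\mathbb P(|\alpha+\beta|<1/x)\le1/(4x^2)$. So we may assume $|\alpha|,|\beta|,|\alpha+\beta|^{-1}\le6/\sqrt p$.
4. Given such $\alpha$ and $\beta$, apply Theorem 3.5 with $p/4$ in place of $p$. We may assume $K,g\le(N/(p\delta))^c$.

For $\boldsymbol u$ as stated, Theorem 3.3 now gives $\|\widehat X_k-X_k\|\le\delta/(12\sqrt N)$. The orthogonal projectors onto $\mathcal G(\widehat X_k)$ and $\mathcal G(X_k)$ differ by at most $\|\widehat X_k-X_k\|$ in norm. Therefore

$$\operatorname{off}(H_0,\mathcal G(\widehat X_k))\le\|H-H_0\|_F+\operatorname{off}(H,\mathcal G(X_k))+2\|H\|_F\|\widehat X_k-X_k\|\le\delta .$$

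Lemma 2.1(a) finishes the proof. ∎

## 4. Application to the QR algorithm and to pencils

Theorem 2.4 holds for every nonzero integer exponent, so it also applies to the iterations that doubling accelerates. This section assumes exact arithmetic.

Gap-free bounds for the power method are classical for positive definite matrices with a random starting vector [14]. For the basic QR algorithm, Parlett [20] characterized convergence on Hessenberg matrices, without a uniform rate. The shifting strategies of [3] converge much faster than the one below, but their cost depends on the condition number of an eigenvector matrix. The next bounds hold for all matrices, including defective ones.

**COROLLARY 4.1.** *Let $\|H\|\le h$, let $t\ge1$, and draw a single shift $z$ with density $\omega_h$.*

(a) *For any fixed $x_0\ne0$, the unit vector $x$ in the direction of $(H-zI)^tx_0$ satisfies*

$$\mathbb E\|Hx-(x^*Hx)x\|^2\le4h^2/t .$$

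(b) *The matrix $H^{(t)}$ obtained from $H$ by $t$ QR steps with the constant shift $z$ satisfies*

$$\mathbb E\sum_{i>j}(i-j)\,|H^{(t)}_{ij}|^2\le2h^2N(N-1)/t .$$

*Proof.* Part (a) is Corollary 2.5 with $m=1$. For (b), recall that $H^{(t)}=Q^*HQ$, where $Q$ is the unitary factor in a QR factorization of $(H-zI)^t$. The first $m$ columns of $Q$ span $(H-zI)^t\operatorname{ran}J_1$. By Corollary 2.5,

$$\mathbb E\sum_{j\le m<i}|H^{(t)}_{ij}|^2\le4h^2m/t .$$

Sum over $m=1,\dots,N-1$. ∎

There is also a version for pencils. Its bound does not depend on the distance to a singular pencil.

**COROLLARY 4.2.** *Let $\mathscr A,\mathscr B\in\mathbb C^{N\times N}$, and fix $\alpha$ with $\mathscr A+\alpha\mathscr B$ nonsingular. Draw $\beta$ with density $\omega_1$, and put $M=(\mathscr A+\alpha\mathscr B)^{-1}(\mathscr A-\beta\mathscr B)$. Let $\mathcal U$ be a fixed $m$-dimensional subspace and let $t\ge1$. Then almost surely $M^{-t}\mathcal U$ is a right deflating subspace of a regular pencil $(\mathscr A+\Delta_A)-\lambda(\mathscr B+\Delta_B)$, where*

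$$\mathbb E\|(\Delta_A,\Delta_B)\|_F^2\le\frac nt\,\|(\mathscr A,\mathscr B)\|^2 .$$

*Proof.* Put $T=(\mathscr A+\alpha\mathscr B)^{-1}\mathscr B$ and $z=1/(\alpha+\beta)$. Then $M=I-T/z$, so $M^{-t}\mathcal U=(T-zI)^{-t}\mathcal U$. Also

$$R:=(\mathscr A-\beta\mathscr B)^{-1}\mathscr B=-zI-z^2(T-zI)^{-1}.$$

Since $d^2z=|z|^4\,d^2\beta$, Theorem 2.4 gives

$$\int_{\mathbb C}\operatorname{off}(R,M^{-t}\mathcal U)^2\,d^2\beta\le\pi n/t.$$

Let $\Pi$ be the orthogonal projector onto $M^{-t}\mathcal U$, and set

$$\Delta_B=-(\mathscr A-\beta\mathscr B)(I-\Pi)R\Pi,\qquad\Delta_A=\beta\Delta_B .$$

This leaves the nonsingular matrix $\mathscr A-\beta\mathscr B$ unchanged, so the new pencil is regular. It replaces $R$ by a matrix for which $M^{-t}\mathcal U$ is invariant, so the subspace is deflating. Finally,

$$\|(\Delta_A,\Delta_B)\|_F\le(1+|\beta|^2)\,\|(\mathscr A,\mathscr B)\|\operatorname{off}(R,M^{-t}\mathcal U).$$

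Square this and integrate against $\omega_1$. ∎

With its permutations held fixed, the $Q$-doubling algorithm of [16] computes subspaces of the form $M^{-2^k}\mathcal U$. Corollary 4.2 therefore applies to it, and to both standard forms of doubling in [12], whenever they are started from this random transform and their iterates exist.

## 5. Examples

The examples are analytic. In each of them $t=2^k$.

*Example* 5.1 (the bound (3.6) is sharp up to a constant). Let $m=n$, $A=B=0$, $C=-D=I$, and $h=1$. The iteration consists of $n$ copies of a scalar one, whose coefficient matrix has eigenvalues $\pm1$. In orthonormal eigenvector coordinates, the scalar iterate is the line through $(1,r^t)$, where

$$r=\frac{(1-\alpha)(1-\beta)}{(1+\alpha)(1+\beta)}. \tag{5.1}$$

Hence $\eta(X_k)^2=n\operatorname{sech}^2(t\log|r|)$.

The map $z\mapsto(1-z)/(1+z)$ preserves $\omega_1$, and under $\omega_1$ the variable $\log|z|$ has density $\frac12\operatorname{sech}^2x$. So $\log|r|$ has a bounded continuous density whose value at 0 is $\frac14\int\operatorname{sech}^4x\,dx=\frac13$. Since $\int\operatorname{sech}^2(tx)\,dx=2/t$,

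$$\lim_{k\to\infty}2^k\,\mathbb E\,\eta(X_k)^2=\frac{2n}3 .$$

Thus the constant 4 in (3.6) cannot be replaced by anything smaller than $2/3$.

*Example* 5.2 (the rate is not caused by rare parameters alone). Let $H$ be the cyclic shift of order $N$, and let $m=1$. By (3.7), $\eta(X_k)^2$ is the variance of $\lambda$ when the $N$th roots of unity are given weights proportional to $|(\lambda+\alpha)/(\lambda-\beta)|^{2t}$. If $|\beta|\ne1$, this tends to the corresponding variance on the unit circle as $N\to\infty$.

For almost every $(\alpha,\beta)$, the map $\lambda\mapsto(\lambda+\alpha)/(\lambda-\beta)$ takes the unit circle to a circle not centered at 0. Its modulus then has a unique, nondegenerate maximum. By Laplace's method, the limiting variance is asymptotic to a positive multiple of $1/t$. So, among bounds that depend on the dimensions only through $\min\{m,n\}$, the rate $2^{-k/2}$ for $\eta(X_k)$ cannot be improved even for the median.

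*Example* 5.3 (exponential growth on a well-conditioned equation). Let $m=n$, and let $U$ be the nilpotent Jordan block of order $n$. Set

$$\Phi=I,\qquad\Psi=3I+\tfrac32U,\qquad H=Z\begin{pmatrix}I&0\\0&-I\end{pmatrix}Z^{-1}.$$

Since $\|(I-\Phi\Psi)^{-1}\|\le2$, the norms of $Z$, $Z^{-1}$, and $H$ are bounded independently of $n$. Fix $\alpha=\beta>3$. The triple is then $K$-regular with $K$ independent of $n$, and (5.1) gives $r\in(1/4,1)$. By (3.9),

$$X_k=(x-1)\big((x-3)I-\tfrac32U\big)^{-1},\qquad x=r^{-t}.$$

For some $k$ we have $2\le x<4$. Either ADDA breaks down at that step, or the corner entry of $X_k$ has modulus

$$\frac{(x-1)(3/2)^{n-1}}{|x-3|^n}\ge(3/2)^{n-1}.$$

Exponential growth persists as long as $|x-3|\le5/4$, and hence on a complex neighborhood of the parameters that does not depend on $n$. So $g$ is not bounded by a polynomial in $N$ and $K$, and randomizing the parameters alone cannot replace the perturbation in Theorem 3.5.

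## 6. Concluding remarks

The second parameter of ADDA was introduced in [23] to speed up the solution of $M$-matrix equations. It also leads to a convergence theory for all AREs. By Theorem 2.4, a weighted integral of the squared backward error over the plane of one parameter has a bound that is independent of $H$ and is halved at every step. In floating point arithmetic, errors on an equation with a gap are controlled by conditioning and growth. A small Gaussian perturbation of any equation controls both with high probability.

The results have limits. They are normwise, and they use complex parameters or perturbations that do not preserve real, Hamiltonian, or sign structure. Some use of complex numbers is unavoidable, since no real equation near $x^2+1=0$ has a real solution. The exponents $c$ in Theorems 3.3, 3.5, and 3.6 are large and have not been optimized. These theorems establish that logarithmic precision suffices, but they do not give backward errors that are a small multiple of $\boldsymbol u$. Whether Theorem 3.5 has structure-preserving analogues, for instance for Hermitian equations with an indefinite quadratic term, remains open.
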